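# A Dichotomy for Building Deep Causal Generative Models from Pre-trained Generators: No Training or Exponential Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep causal generative model (DCM) has one network per variable, wired according to a causal graph. Once it fits the observational distribution, it can sample from every identifiable interventional distribution. Fitting high-dimensional data is expensive, so one would like to build DCMs from pre-trained generators. We determine the graphs for which this is always possible, allowing latent confounders with any number of children.

A graphical condition, checkable in polynomial time, separates two extremes. If it holds, separately trained conditional generators can be wired into a DCM with no further training, even inside c-components, and their errors merely add. If it fails, there is a strictly positive distribution on $d$-bit variables, compatible with the graph, that is at total variation distance at least $1-2^{-cd}$ from every DCM of size at most $2^{cd}$. This holds although the DCM may call a library of accurate generators for all conditionals and may be trained by any method. If one-way functions exist, efficient black-box training fails on the same graphs even when the true mechanisms are small.

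## 1 Introduction

Identification algorithms express a causal effect through the observational distribution whenever this is possible (Tian & Pearl, 2002; Shpitser & Pearl, 2008). Their formulas are difficult to evaluate when the variables are images or text. DCMs offer another route. A generative model that respects the causal graph and matches the data gives the right answer to every identifiable query (Kocaoglu et al., 2018; Xia et al., 2021). The difficulty moves to constructing that model.

Consider a treatment $X$, a medical scan $M$ and a written report $Y$, where $X\to M\to Y$ and an unrecorded hospital affects both $X$ and $Y$. Suppose we already own excellent generators for treatments, for scans given treatments, and for reports given both. Must we still train a causal model? Does the answer change when another variable or confounder is added?

Rahman & Kocaoglu (2024) took up this problem with Modular-DCM. Their algorithm reuses pre-trained networks for some modules and trains the mechanisms of each remaining confounded module jointly. Its guarantee assumes that every module can learn its target. This leaves two questions: when is joint training needed, and do pre-trained generators make the remaining modules affordable?

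We answer both for every causal graph. Our contributions are the following.

- We define *assembly orders* and find one in polynomial time whenever one exists. An assembly order turns separately trained conditional generators into a DCM with no training (Theorem 4.2, Proposition 4.3).
- Our main result is the converse. On every graph without an assembly order, DCMs need exponential size in the worst case, even with generators for all conditionals as free components (Theorem 4.4). This needs no complexity assumption.
- Assuming one-way functions, no efficient black-box trainer succeeds on these graphs even when a small exact DCM exists (Theorem 4.5).

The graphs in the image experiments of Rahman & Kocaoglu all have assembly orders. Their running example has none.

## 2 Related Works

Kocaoglu et al. (2018) and Pawlowski et al. (2020) arrange generators along a causal graph without confounders. Xia et al. (2021) allow confounders and prove that graph-constrained neural models are expressive enough, with no polynomial bound on their size. Rahman & Kocaoglu (2024) modularize the training. Komanduri & Wu (2026) build causal pipelines from foundation models and evaluate them empirically. Rahman et al. (2024) sample any identifiable effect with conditional generators. Their network is built for a given query and may need retraining on synthetic data, whereas a DCM is one model for all queries.

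Another line of work asks when a graph with latents has the same observational distributions as a graph without them (Henson et al., 2014; Evans, 2016, 2023; Khanna et al., 2023; Ansanelli et al., 2025). The idea that one mechanism can recompute another variable from shared noise comes from this literature; see Evans (2023, Section 2.3). Theorem 4.2 is an explicit form of that idea. Those works allow mechanisms of unlimited size, and their negative results exhibit distributions that are incompatible with the graph. Our hard distributions are compatible, and the obstacle is the size of their realizations.

Known complexity results concern membership in correlation polytopes (Pitowsky, 1991), evaluation of interventional probabilities (Bhattacharyya et al., 2021), and description length across the causal hierarchy (Emadi, 2026). We know of no earlier size lower bound for DCMs with pre-trained components.

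Our proof borrows several tools. The parity sets are those in the tangent-space analysis of Evans (2018). Random relabeling follows Shoup (1997), and the use of frequent queries follows Impagliazzo & Rudich (1989). Repeating an experiment to handle instance-dependent advice is the multi-instance method, used for example by Chung et al. (2020). The inequality of Finner (1992) was applied to causal networks by Renou et al. (2019).

## 3 Background

**Definition 3.1 (Causal graph and SCM).** A *causal graph* $G$ consists of a directed acyclic graph (DAG) on a set $V$ of $n$ variables and a family $\mathcal F$ of subsets of $V$ that includes all singletons. A *structural causal model* (SCM) for $G$ has independent noises $U_F$, $F\in\mathcal F$, and mechanisms
$$X_v=f_v(X_{\mathrm{pa}(v)},U_v),\qquad U_v=(U_F:F\ni v).$$
A distribution is *compatible* with $G$ if some SCM for $G$ induces it.

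A set is a *face* if it is contained in some $F\in\mathcal F$, so that all its members read a common noise. For distinct $u,v$, write $u\leftrightarrow v$ if $\{u,v\}$ is a face. Semi-Markovian graphs are those with $|F|\le2$ for all $F$.

Two variables are *adjacent*, or *neighbors*, if they are joined by $\to$, $\leftarrow$ or $\leftrightarrow$. The *c-components* are the connected components under $\leftrightarrow$. We read d-separation in the DAG where each $U_F$ is a parent of the members of $F$. A d-separation holds exactly when the corresponding independence holds in every finite-valued compatible distribution (Pearl, 2009; Meek, 1995).

From now on, variables take values in $\{0,1\}^d$ unless stated otherwise.

**Definition 3.2 (Library).** A *query* is a triple $\kappa=(B,b,r)$, where $B\subseteq V$, $b$ assigns values to $B$, and $r$ is a seed of fixed length. A *library* $g$ maps each query to a full assignment $g(\kappa)$ with $g(\kappa)_B=b$. It is *$\varepsilon$-accurate* for $P$ if, whenever $P(b)>0$, the law of $g(B,b,r)$ for uniform $r$ is within total variation distance $\varepsilon$ of $P(\cdot\mid b)$. It is *exact* if $\varepsilon=0$.

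**Definition 3.3 (DCM over a library).** A DCM for $G$ is an SCM for $G$ whose noises are uniform bit strings and whose mechanisms are Boolean circuits that may contain gates for $g$. Its *size* is its number of wires. We write $Q$ for its observational distribution.

The internal cost of the library is not counted. Finite-precision neural networks are Boolean circuits up to polynomial overhead, so the definition covers arbitrary trained networks placed before, between and after frozen generators.

## 4 Deep Causal Generative Models from Pre-trained Generators

### 4.1 Intuitive Explanation

Return to the graph $X\to M\to Y$, $X\leftrightarrow Y$. The generator for $P(y\mid x,m)$ needs $x$, which the mechanism of $Y$ may not read. However, $X$ and $Y$ share a noise. We store the seed $r_X$ there and set
$$X=g_X(r_X),\qquad M=g_M(X,r_M),\qquad Y=g_Y\big(g_X(r_X),M,r_Y\big).$$
The mechanism of $Y$ recomputes the natural value of $X$. This model respects the graph and matches $P$. Under $\mathrm{do}(x)$, it samples the front-door formula.

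Now take the instrument graph $Z\to X\to Y$, $X\leftrightarrow Y$. The generator for $P(y\mid z,x)$ needs $z$, which $Y$ can neither read nor recompute. We could instead draw $Y$ from the shared noise and then draw $X$ given $(Z,Y)$, but this makes $Z$ and $Y$ independent.

A lower bound must exclude much more than these two wirings. A mechanism could run a long Markov chain, or exploit facts about the library stored in its weights. It could also hide a message in its output: the equations $X=Z\oplus U$ and $Y=X\oplus U$ do deliver $Z$ to $Y$. We show that, in the worst case, none of these methods adds a graph to the class that recomputation handles.

### 4.2 Assembly Algorithm

Let $<$ be a total order on $V$, which need not be topological. Define
$$N(v)=\{u<v: u\text{ is adjacent to }v\},\qquad R(u)=\{u\}\cup\{v: u\in N(v)\setminus\mathrm{pa}(v)\}.$$
We will generate $v$ given $N(v)$. The set $R(u)$ contains the mechanisms that need $u$ and cannot read it.

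**Definition 4.1 (Assembly order).** The order $<$ is an *assembly order* if:

- **(A1)** every $R(u)$ is a face;
- **(A2)** every $v$ is d-separated from its earlier non-neighbors given $N(v)$.

**Algorithm 1: Assemble$(G,g)$**

1. Find an assembly order.
2. For each $u$, choose $F\in\mathcal F$ containing $R(u)$, and place an independent seed $r_u$ in $U_F$.
3. Let the mechanism of $v$ return $\mathrm{Eval}_v(v)$, computing each of the following values at most once:
$$\mathrm{Eval}_v(u)=\begin{cases}x_u&\text{if }u\in\mathrm{pa}(v),\\ g\big(N(u),(\mathrm{Eval}_v(p))_{p\in N(u)},r_u\big)_u&\text{otherwise.}\end{cases}$$

**Theorem 4.2.** *If $G$ has an assembly order, Algorithm 1 returns a DCM for $G$ with no trainable parameters and at most $n$ library calls per mechanism. For every compatible $P$ and every $\varepsilon$-accurate library, $\mathrm{TV}(P,Q)\le n\varepsilon$. If the library is exact, the DCM has the correct value of every interventional distribution identifiable from $P$ and $G$.*

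The algorithm uses only the $n$ generators for $P(x_v\mid x_{N(v)})$, which can be trained separately. The proof also applies to continuous variables.

**Proposition 4.3.** *In time polynomial in the size of $G$, one can find an assembly order or determine that none exists.*

Both statements are proved in Appendix B.

### 4.3 Completeness of the Assembly Algorithm

**Theorem 4.4 (Main theorem).** *Suppose $G$ has no assembly order. There is $c>0$ such that, for every sufficiently large $d$, there are a strictly positive compatible distribution $P$ and a $2^{-d}$-accurate library for $P$, with seeds of length $O(d)$, for which every DCM for $G$ of size at most $2^{cd}$ satisfies*
$$\mathrm{TV}(P,Q)\ge1-2^{-cd}.$$

The DCM is chosen after $P$ and the library. The theorem therefore covers every training method, including one that inspects the generators' weights or knows the true SCM. Without the graph constraint, one library call samples $P$ to error $2^{-d}$.

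The exponential growth is tight. The observational distribution is linear in the law of each $U_F$, so Carathéodory's theorem reduces each noise to at most $2^{nd}$ values, as in Rosset et al. (2018). Lookup tables of size $2^{O(d)}$ then achieve error $2^{-d}$ for fixed $G$.

*Proof sketch.* We choose $P$ with a weak parity correlation on each set in a family determined by $G$, and rename all values at random. A DCM can then produce the correlation on a set only if the values of that set occur together in one library answer. The order in which its outputs were first generated gives an order on $V$.

A mechanism that uses a value without reading it must make the query that generated it. If the mechanisms making that query share no common noise, the query is predictable, and so is the value. Under $P$, no value is predictable from the others. Those mechanisms must therefore form a face, and this forces the order to be an assembly order. The full proof is in Appendices C and D.

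In Theorem 4.4 the true mechanisms are necessarily large. When they are small, a small DCM exists but can be hard to find.

**Theorem 4.5.** *Suppose one-way functions exist and $G$ has no assembly order. One can sample, in time polynomial in $d$, an SCM for $G$ with strictly positive $P$ and an exact library for $P$, both given by polynomial-size circuits, with the following property. Every probabilistic polynomial-time trainer with query access to the library returns a DCM with $\mathbb E\,\mathrm{TV}(P,Q)\ge1-d^{-\omega(1)}$.*

## 5 Application to Benchmark Graphs

The following verdicts come directly from Definition 4.1. The first four graphs are from Rahman & Kocaoglu (2024).

| Graph | Assembly order or obstruction |
|---|---|
| Front-door (MNIST, COVIDx) | $X<M<Y$ |
| Diamond: $I_1\to D\to I_2\to C$, $I_1\leftrightarrow C\leftrightarrow D$ | $I_1<D<I_2<C$ |
| CelebA-HQ | Domain $<$ Eyeglass $<$ Sex $<$ Image |
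| Running example (their Figure 2a) | None: the non-neighbors $X_1,Z_2$ cannot be d-separated |
| Instrument, Verma and napkin graphs | None: two non-neighbors cannot be d-separated |
| Bell: $A\to X\leftrightarrow Y\leftarrow B$ | None: (A2) puts each of $X,Y$ after the other |
| Three variables with one common confounder | Any order |
| Three variables with three pairwise confounders | None: (A1) fails at the first variable |

The last two graphs have no directed edges. They show that splitting a confounder into pairwise confounders can have an exponential cost. They also show that the cost belongs to the architecture: in both, every causal effect is a marginal of $P$ and takes one library call to sample.

## 6 Conclusion

For every causal graph, pre-trained conditional generators either remove the need to train a DCM or leave its worst-case size exponential. A polynomial-time test tells which case applies. On graphs without an assembly order, an efficiency guarantee for DCMs must use further assumptions about the data or the generators.

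## A Limitations and Future Work

The lower bounds are worst-case statements for a fixed graph, and $c$ depends on the graph. They concern fitting $P$ in total variation, so a particular causal query may still be easy. All variables in our hard instances are high-dimensional. At sampling time, the DCM calls generators only in the forward direction, and inversion and likelihood evaluation are not covered.

Theorem 4.4 allows arbitrary training but has large true mechanisms. Theorem 4.5 has small true mechanisms but restricts training to queries. We do not prove a bound that has both strengths.

## B Appendix: Correctness of the Assembly Algorithm

Under (A1), $p\in N(u)$ implies $p\to u$ or $p\leftrightarrow u$. Call $(a,m,b)$ an *unshielded collider* if $a,b$ are distinct non-neighbors and each has an edge with an arrowhead at $m$. Condition (A2) implies:

- **(A3)** the center of every unshielded collider comes after both of its ends.

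Indeed, suppose $a<b$ and $m<b$. Then $m\in N(b)$ opens a path from $b$ to its earlier non-neighbor $a$.

### B.1 Proof of Theorem 4.2

We first check that the mechanism of $v$ uses only seeds available to it. We claim that its recursion stays inside $N(v)\cup\{v\}$. The calls made by $\mathrm{Eval}_v(v)$ do.

Suppose the recursion reaches $u\in N(v)\setminus\mathrm{pa}(v)$. Then $v\in R(u)$, so $v$ reads $r_u$ and $u\leftrightarrow v$. Each $p\in N(u)$ has an arrowhead at $u$. If $p$ were not adjacent to $v$, the unshielded collider $(p,u,v)$ would violate (A3). Hence $p\in N(v)$, which proves the claim. The result is a DCM for $G$ with at most $n$ calls per mechanism.

Define, along $<$,
$$\tilde X_u=g(N(u),\tilde X_{N(u)},r_u)_u.$$
If the parents of $v$ have values $\tilde X_{\mathrm{pa}(v)}$, induction along $<$ gives $\mathrm{Eval}_v(u)=\tilde X_u$ for every visited $u$. Induction along a topological order of $G$ then gives $X=\tilde X$.

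Thus $Q$ is the product of the generators' conditional laws. By (A2), $P(x)=\prod_vP(x_v\mid x_{N(v)})$. Couple the two samplers one variable at a time. As long as they agree, the next values differ with probability at most $\varepsilon$. Hence $\mathrm{TV}(P,Q)\le n\varepsilon$.

If $\varepsilon=0$, the DCM is an SCM for $G$ that induces $P$. The last assertion is then the definition of identifiability. ∎

### B.2 Proof of Proposition 4.3

Build an order from its beginning. At each step, place any remaining variable $u$ such that:

1. $u$ and its remaining neighbors that are not its children form a face;
2. both ends of every unshielded collider centered at $u$ have been placed.

If some order satisfies (A1) and (A3), its first remaining variable is always eligible. The procedure therefore finds an order satisfying (A1) and (A3) whenever one exists. Test this order for (A2) by d-separation.

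It remains to show that the choice of order does not affect this test. Let $H_<$ be the DAG with parent sets $N(v)$. Under (A1) and (A3), its v-structures are exactly the unshielded colliders of $G$. All such DAGs have the same skeleton and v-structures, so the same distributions factorize according to them (Verma & Pearl, 1990). Condition (A2) says that every compatible distribution factorizes according to $H_<$. It therefore holds for all these orders or for none. ∎

## C Appendix: Parity Sets

For $C\subseteq V$, let $\mathrm{sink}(C)$ be the members of $C$ with no child in $C$.

**Definition C.1.** A set $S$ is a *parity set* if
$$\mathrm{sink}(C)\subseteq S\subseteq C\cup\mathrm{pa}(C)$$
for some nonempty $C$ that is connected by bidirected edges within $C$. Let $\mathcal S$ be the family of parity sets.

Every singleton and every adjacent pair is a parity set.

**Lemma C.2.** *For each $S\in\mathcal S$, the following distribution on $\{\pm1\}^V$ is compatible with $G$:*
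$$P_S(x)=2^{-n}\Big(1+\tfrac12\prod_{v\in S}x_v\Big).$$

*Proof.* Let $C$ be as in Definition C.1, and make the variables outside $C$ independent uniform signs. Put an independent uniform sign on each edge of a bidirected spanning tree of $C$. For $v\in C$, let $e_v$ be the product of the signs on its tree edges. At one vertex, multiply also by a private sign with mean $1/2$. The vector $e$ has law $2^{-|C|}(1+\frac12\prod_{v\in C}e_v)$.

Every $w$ in the symmetric difference $S\triangle C$ has a child in $C$. Choose one, $c(w)$, and set
$$x_v=e_v\prod_{w:\,c(w)=v}x_w\qquad(v\in C).$$
By acyclicity, $(x_{V\setminus C},e)\mapsto x$ is a bijection. Moreover,
$$\prod_{v\in C}e_v=\prod_{v\in C}x_v\prod_{w\in S\triangle C}x_w=\prod_{v\in S}x_v.$$
So $x$ has law $P_S$. ∎

**Lemma C.3.** *Let $<$ be an order on $V$, and let $J(u)\ni u$ be a face for each $u$. Suppose that*
$$v\in J(u)\quad\text{whenever }v\text{ is last in some }S\in\mathcal S\text{ and }u\in S\setminus\mathrm{pa}(v).\tag{1}$$
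*Then $<$ is an assembly order.*

*Proof.* Applying (1) to adjacent pairs gives $R(u)\subseteq J(u)$, which proves (A1). Also by (1), the last member of a parity set is adjacent to all its other members.

For (A2), fix $v$. Let $L=\{u:u\le v\}$, and let $A$ consist of $L$ and its ancestors. We claim:

$(*)$ *Every child in $A$ of a vertex $p\in A\setminus L$ lies in the same c-component of $G[A]$ as $p$.*

Extend the edge from $p$ to that child into a directed path
$$p=p_0\to\dots\to p_j\to a,$$
where $a$ is the first vertex in $L$. We show $p_i\leftrightarrow a$ by downward induction on $i$.

The set $\{p_{i+1},\dots,p_j,a\}$ is connected by bidirected edges, has $a$ as its only sink, and has $p_i$ as a parent. Hence $\{a,p_i\}\in\mathcal S$. Its last member is $p_i$, because $a\le v<p_i$. Acyclicity gives $a\notin\mathrm{pa}(p_i)$, so (1) gives $p_i\in J(a)$. Thus $p_i\leftrightarrow a$, which proves $(*)$.

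Let $P$ be any finite-valued compatible distribution. The set $A$ is ancestral, and distinct c-components of $G[A]$ read disjoint noises. This gives the c-component factorization (Tian & Pearl, 2002)
$$P(x_A)=\prod_C\phi_C(x_{C\cup\mathrm{pa}(C)}).$$
By $(*)$, each variable of $A\setminus L$ occurs in only one factor. Summing these variables out gives
$$P(x_L)=\prod_C\psi_C(x_{S_C}),\qquad S_C=(C\cup\mathrm{pa}(C))\cap L.$$

Every vertex of $A\setminus L$ has a child in $A$, and hence in its own component. So $\mathrm{sink}(C)\subseteq L$ and $S_C\in\mathcal S$. If $v\in S_C$, then $v$ is its last member, and $S_C\subseteq N(v)\cup\{v\}$.

Thus $X_v$ is independent of its earlier non-neighbors given $X_{N(v)}$. Since $P$ was arbitrary, (A2) holds. ∎

## D Appendix: Proofs of the Lower Bounds

Fix a graph $G$ without an assembly order. Implied constants may depend on $G$.

### D.1 The Hard Instance

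Let $k=\lfloor d/|\mathcal S|\rfloor$, and view bits as signs. Give each variable one coordinate for every $(S,j)\in\mathcal S\times[k]$. Under $P_0$, the coordinates indexed by $(S,j)$ have joint law $P_S$, independently for different $(S,j)$. Any remaining coordinates are independent and uniform.

By Lemma C.2, $P_0$ is compatible with $G$. It is strictly positive, and
$$P_0(x_v\mid x_{V\setminus\{v\}})\le\rho:=(3/4)^d.\tag{2}$$

Draw independent uniform permutations $\pi_v$ of $\{0,1\}^d$, and let $P$ be the image of $P_0$ under $\pi=(\pi_v)_v$. Then $P$ is also compatible and strictly positive, and satisfies (2).

We call a value of $v$ a *label*, and its preimage under $\pi_v$ its *content*. Labels of different variables are regarded as distinct.

Given $\pi$, draw every entry $g(B,b,r)$ independently from $P(\cdot\mid b)$, with seeds of length $10nd$. We call $(\pi,g)$ the *instance*. For each $(B,b)$, the expected total variation error of the generator is at most $(2^{nd}/2^{10nd})^{1/2}$. There are at most $2^{2nd}$ pairs $(B,b)$. By Markov's inequality and a union bound, $g$ is $2^{-d}$-accurate with probability at least $1-2^{-d}$.

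For an integer $q$ with $d\le q\le2^{cd+1}$, put
$$K=(q+1)^{n^2},\quad \eta=(Kq^2)^{-n},\quad m=q/\eta,\quad T_0=nq(1+Km)+1,\quad T=q^4T_0.$$
The number $T$ is polynomial in $q$. We fix $c>0$ small enough that
$$T^2\rho=O(q^{-2}),\qquad e^{-k/128}=O(q^{-2}).\tag{3}$$

### D.2 A Test That the True Distribution Passes

Fix a DCM $M$ with at most $q$ calls per mechanism. By caching answers, we may assume that no mechanism repeats a query within a run. We use only this bound on calls, so the cost of caching is irrelevant.

A *schedule* is a map $\sigma:V\times V\to\{0,\dots,q\}$. There are $K$ schedules. Given a schedule $\sigma$, a library $h$ and an assignment $y$, the *isolated run* of $v$ executes its mechanism with parent inputs $y_{\mathrm{pa}(v)}$ and noise $U_v$. Queries are answered by $h$, with one exception: for each $w$ with $\sigma(v,w)>0$, the $w$-coordinate of answer number $\sigma(v,w)$ is overwritten by $y_w$.

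The test has access to the instance, to $M$, and to a set $\Lambda$ of *old* labels, at most $T$ per variable. On input $x$, it draws a uniform assignment $z$ and builds a list $L_u$ for each variable $u$ as follows.

For every schedule with $\sigma(u,u)>0$, perform $m$ isolated runs of $u$ with fresh noise. Use $y_w=x_w$ for $w\ne u$. Obtain answers from $g$, but before any overwriting, replace $x_w$ by $z_w$ wherever it occurs in a coordinate $w\ne u$ outside the conditioning set. If the run reaches query number $\sigma(u,u)$, say $\kappa$, stop it and add $g(\kappa)_u$ to $L_u$.

These runs never use $y_u$. So $L_u$ depends on $x$ only through $x_{V\setminus\{u\}}$, and $|L_u|\le Km$.

The test accepts if:

- **(T1)** for each $S\in\mathcal S$, the product over $v\in S$ of the $(S,j)$-signs in the contents of $x_v$ has average at least $3/8$ over $j\in[k]$;
- **(T2)** no $x_u$ is old;
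- **(T3)** no $x_u$ belongs to $L_u$.

**Lemma D.1.** *For every instance, $M$ and $\Lambda$, the test accepts $x\sim P$ with probability $1-O(q^{-2})$.*

*Proof.* The products in (T1) are independent signs with mean $1/2$. By Hoeffding's inequality, (T1) fails with probability at most $|\mathcal S|e^{-k/128}$. By (2), one of the other conditions fails with probability at most $n(T+Km)\rho$. Apply (3). ∎

### D.3 A Fixed DCM Fails the Test

A *trial* runs the mechanisms of $M$ in a fixed topological order and then tests the output $x$. It records every library entry it looks up, together with the contents of $x$ and of all labels in those entries. It records at most $T_0$ labels per variable.

A *history* is a collection of library entries and label contents, of positive probability, that includes the content of every label in its entries. The likelihood of its entries depends on $\pi$ only through its recorded contents. Conditional on a history, the permutations are therefore uniform subject to those contents. Given the permutations, the unrecorded entries remain independent with their original laws.

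**Lemma D.2.** *Fix $M$ and a history with at most $T-T_0$ labels per variable, and let $\Lambda$ be its set of labels. Conditional on the history, a trial accepts with probability $O(q^{-2})$.*

*Proof.* **Step 1: an idealized library.** We can sample the instance as the trial proceeds. A label first seen in a query, or in $x$ at the end of the DCM's run, receives a uniform unused content. A previously unseen query draws contents from the appropriate conditional of $P_0$. Each unused content so drawn receives a uniform unused label.

Compare this with an idealized experiment. In it, the coordinates outside $B$ of all unrecorded entries $g(B,b,r)$ are independent uniform strings. We say that these labels are *generated* when the entry is first looked up. The trial is *clean* if each generated label differs from all earlier labels, including old ones. An unclean trial rejects.

In a clean trial, labels first seen in a query or in $x$ receive independent uniform contents. Generated labels receive contents from $P_0$, conditional on the contents of the query.

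The two experiments can be coupled to agree until a newly drawn label or content repeats an earlier one of the same variable. There are at most $nT$ new labels. By (2), and since $2^{-d}\le\rho$, a repetition has probability at most $2nT^2\rho=O(q^{-2})$.

We work in the idealized experiment from now on. Its labels and queries are determined without reference to the new contents.

**Step 2: correlation requires a common answer.** Condition on all labels and queries of a clean trial that satisfies (T2). Order the labels by first appearance, with old labels first. Within an entry, put the conditioning labels first, and break other ties by a fixed order of $V$. The positions of the labels $x_v$ induce an order $<$ on $V$.

Let $v$ be last in $S\in\mathcal S$. Call $S$ *witnessed* if $x_v$ was generated by a query $\kappa$ with $g(\kappa)_S=x_S$. We show that an unwitnessed set makes (T1) unlikely.

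Fix $j$, and let $\beta(a)$ be the $(S,j)$-sign in the content of label $a$. Let $a$ be a new label of a variable $w\in S$. Given all earlier signs, the mean of $\beta(a)$ is
$$\tfrac12\prod_{u\in S\setminus\{w\}}\beta(g(\kappa)_u)$$
if $a$ was generated by $\kappa$ and is the last label of $g(\kappa)_S$. Otherwise the mean is zero. Conditioning on everything before the last label therefore gives
$$\Big|\mathbb E\prod_{a\in I}\beta(a)\Big|\le\tfrac12\tag{4}$$
for every set $I$ of labels of variables in $S$ that contains a new label.

Apply the same formula to $x_v$. The mean of $\prod_{u\in S}\beta(x_u)$ is either zero or $\frac12\mathbb E\prod_{a\in I}\beta(a)$, where $I$ is the symmetric difference of the label sets $x_S$ and $g(\kappa)_S$. If $S$ is unwitnessed, $I$ contains some $x_u$, which is new by (T2). By (4), the mean is at most $1/4$.

Different indices $j$ are independent. Hoeffding's inequality shows that the probability of accepting while some parity set is unwitnessed is at most $e^{-k/128}$.

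**Step 3: separating the mechanisms.** Suppose all parity sets are witnessed. Singletons are parity sets, so each $x_w$ was generated during the DCM's run by a unique query $\kappa_w$. Let $\sigma(v,w)$ be the position of $\kappa_w$ among the queries of mechanism $v$, or zero if $v$ does not ask it.

Let $E_\sigma$ be the event that the trial accepts, all parity sets are witnessed, and the schedule is $\sigma$. Let $U$ collect the noise of the DCM's run and of all runs made by the test.

On $E_\sigma$, put $y=x$, and obtain $h$ from $g$ by replacing $g(\kappa_w)_w$ with $z_w$ for each $w$. The isolated run of $v$ with $(\sigma,h,y,U_v)$ is identical to its actual run, because its overwrites restore exactly the changed answers that it meets.

The map $(g,z,U)\mapsto(h,y,U)$ is injective on the triples that occur in $E_\sigma$. Indeed, the isolated runs recover every $\kappa_w$, since some mechanism asks it. Then $z_w=h(\kappa_w)_w$, and writing $y_w$ back recovers $g$. The map also preserves the probability of each triple.

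Let $\Pr^*$ be the law under which $h$ is an idealized library, $y$ is uniform, and $h,y,U$ are independent. We have shown that, for every set $\mathcal B$,
$$\Pr[E_\sigma\text{ and }(h,y,U)\in\mathcal B]\le{\Pr}^*[\mathcal B].\tag{5}$$

**Step 4: two unlikely events.** Fix $\sigma$ and put $J(u)=\{v:\sigma(v,u)>0\}$.

Let $\mathcal B_1$ be the event that $y_u$ occurs in a query, answer or output of the isolated run of $v$, for some $u\notin\mathrm{pa}(v)$ with $v\notin J(u)$. We allow $u=v$. Under $\Pr^*$, this run is independent of $y_u$ and contains at most $q+1$ labels of $u$. Hence
$${\Pr}^*[\mathcal B_1]\le n^2(q+1)2^{-d}.$$

Let $\mathcal B_2$ be the event that, for some $u$ such that $J(u)$ contains $u$ and is not a face, there is a query $\kappa$ with the following properties:

1. For every $v\in J(u)$, query number $\sigma(v,u)$ in the isolated run of $v$ is $\kappa$.
2. None of the $m$ isolated runs of $u$ with $(\sigma,h,y)$ and the test's noises has $\kappa$ as query number $\sigma(u,u)$.

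To bound its probability, fix $h,y,u$, and write $r=|J(u)|-1\ge1$. Let $p_v(\kappa)$ be the probability over $U_v$ that query number $\sigma(v,u)$ of $v$ is $\kappa$. Queries with $p_u(\kappa)\ge\eta$ contribute at most $(1-\eta)^m\le e^{-q}$, by the second property.

For the other queries we use Finner's inequality. If events $A_i$ are determined by independent random variables, and each variable is used by at most $r$ events, then $\Pr[\bigcap_iA_i]\le\prod_i\Pr[A_i]^{1/r}$.

Since $J(u)$ is not a face, each noise is read by at most $r$ of its members. By Finner's inequality and the arithmetic–geometric mean inequality, these queries contribute at most
$$\sum_{\kappa:\,p_u(\kappa)<\eta}\ \prod_{v\in J(u)}p_v(\kappa)^{1/r}
\le\eta^{1/r}\sum_\kappa\frac1r\sum_{v\in J(u)\setminus\{u\}}p_v(\kappa)
\le\eta^{1/n}.$$
Thus ${\Pr}^*[\mathcal B_2]\le n(e^{-q}+\eta^{1/n})$.

**Step 5: one of the two events must occur.** Suppose $E_\sigma$ holds and $(h,y,U)\notin\mathcal B_1$. Mechanism $v$ outputs $y_v$, so $v\in J(v)$ and $v$ asks $\kappa_v$. If $v$ is last in $S$, the answer to this query contains $y_S$. Hence $v\in J(u)$ for every $u\in S\setminus\mathrm{pa}(v)$, which is condition (1).

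Since $G$ has no assembly order, Lemma C.3 shows that some $J(u)$ is not a face. For this $u$, the query $\kappa_u$ has the first property in the definition of $\mathcal B_2$.

It also has the second. By cleanliness and (T2), among the entries looked up, $x_w$ occurs outside the conditioning set only in $g(\kappa_w)$. The test's replacements therefore reproduce $h$, except in coordinate $u$ of $\kappa_u$.

Suppose one of the $m$ isolated runs had $\kappa_u$ as query number $\sigma(u,u)$. It would not have asked $\kappa_u$ earlier, so the corresponding test run would agree with it up to that query. The test would then put $g(\kappa_u)_u=x_u$ in $L_u$, contradicting (T3).

So $E_\sigma$ implies $(h,y,U)\in\mathcal B_1\cup\mathcal B_2$. Summing (5) over schedules gives
$$\sum_\sigma\Pr[E_\sigma]\le K\Big(n^2(q+1)2^{-d}+ne^{-q}+n\eta^{1/n}\Big)=O(q^{-2}).$$
Together with Steps 1 and 2, this proves the lemma. ∎

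### D.4 Proof of Theorem 4.4

Lemma D.2 treats a fixed DCM. We now allow the DCM to depend on the whole instance.

Let $q=\lceil2^{cd}\rceil$ and $t=q^4$. There are $2^{O(q\log q)}\le2^{q^2}$ DCMs of size at most $q$, for large $d$. For each such $M$, run $t$ successive trials on the same instance, with fresh noise. In each trial, the old labels are those recorded in the earlier trials of $M$. Let $A_M$ be the number of acceptances.

By Lemma D.2, each trial accepts with probability at most some $\delta=O(q^{-2})$, conditional on the earlier trials of $M$. Hence $\mathbb E\,2^{A_M}\le(1+\delta)^t$. By Jensen's inequality,
$$\mathbb E\max_MA_M\le\log_2\sum_M\mathbb E\,2^{A_M}\le q^2+2t\delta.$$

Now condition on the instance. Let $M^*$ minimize $\mathrm{TV}(P,Q)$ among these DCMs, and call the minimum $\Delta$. By Lemma D.1, each trial of $M^*$ accepts with probability at least $1-\Delta-O(q^{-2})$, whatever happened earlier. Therefore
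$$\mathbb E[1-\Delta]\le\frac{q^2}{t}+2\delta+O(q^{-2})=O(q^{-2}).$$

By Markov's inequality, $\Delta\ge1-1/q$ with probability $1-O(1/q)$. The library is $2^{-d}$-accurate with probability at least $1-2^{-d}$. For large $d$, some instance has both properties. ∎

### D.5 Proof of Theorem 4.5

One-way functions yield pseudorandom functions and strong pseudorandom permutations, which remain indistinguishable from random under inverse queries (Håstad et al., 1999; Goldreich et al., 1986; Luby & Rackoff, 1988).

Under $P_0$, a sign has conditional probability $1/4$, $1/2$ or $3/4$ given any other signs. So there is a polynomial-time exact conditional sampler $\mathrm{Samp}(B,b;r)$ for $P_0$ that uses $2nd$ bits of the seed.

Let the $\pi_v$ be independently keyed strong pseudorandom permutations. Let $\tau_{B,b}$ be a pseudorandom permutation of the seeds, keyed by the value of a pseudorandom function at $(B,b)$. Define
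$$g(B,b,r)=\pi\Big(\mathrm{Samp}\big(B,\pi^{-1}(b);\tau_{B,b}(r)\big)\Big).$$
This library has polynomial size, and it is exact because each $\tau_{B,b}$ is a permutation. The true SCM also has polynomial size: each mechanism decodes its parents, applies the construction of Lemma C.2 coordinatewise, and encodes its output.

Suppose a trainer violates the theorem. Then some polynomial $q\ge d$ bounds its running time and output size, and satisfies $\mathbb E[1-\mathrm{TV}(P,Q)]\ge1/q$ for infinitely many $d$. Run the trainer, and then run one trial of its DCM, taking the labels in its queries and answers as old. Lemma D.1 holds for all permutations and libraries. For those $d$, the trial therefore accepts with probability at least $1/q-O(q^{-2})$.

Now replace $\pi$ by uniform permutations and $(B,b,r)\mapsto\tau_{B,b}(r)$ by a uniform function. This gives the random instance of Section D.1. Conditioning on the trainer's coins, its library entries and their contents fixes both a history and the DCM. By Lemma D.2, the trial accepts with probability $O(q^{-2})$.

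Since $G$ is fixed, the experiment runs in polynomial time with query access to $\pi$, $\pi^{-1}$ and $\tau$. Pseudorandomness allows only a negligible difference between the two acceptance probabilities. This is a contradiction. ∎
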